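# Posterior Convergence for Multiview Graph Fusion with Many Views

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hierarchical models for multiview graphs are meant to let each view borrow strength from the others, but their theory does not say how much is borrowed. Guha, Rodriguez-Acosta and Dinov couple $M$ graph regressions, each with $K$ nodes and fitted rank $R$, through an inverse-Wishart prior. They obtain posterior consistency, without a rate, for fixed $M$ and $KR\log n=o(n)$. This article proves finite-sample rates for the same posterior, under weaker conditions on the truth and for arbitrary $M$. When the views share one latent direction, $R$ is fixed and $RM\le K$, the squared rate under the best degrees of freedom is $\min\{1,KM/n,(K\sqrt M/n)^{1/2}\}$. The upper and lower bounds agree up to logarithms. Separate analysis of the views costs $KM/n$, while reducing the scale of the prior attains the minimax order $K/n$. A recalibrated prior adapts to unknown exact or approximate sharing of any dimension. A lower bound for arbitrary spectral profiles of the stacked latent factors shows that it is minimax for Gaussian edges up to one logarithm.

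*Keywords:* Multiview graph response, Posterior contraction, Inverse-Wishart prior, Borrowing of strength, Minimax rate

## 1 Introduction

A multiview graph records several kinds of relation on one set of nodes. Brain connectivity measured under a battery of tasks is a typical example. When such a graph and a predictor are observed for each of $n$ subjects, the $M$ views can be regressed on the predictor separately or jointly. Choosing between the two requires knowing how the error of a joint fit depends on $M$ and on what the views have in common.

**Existing literature on joint learning of graph views.** Guha, Rodriguez-Acosta and Dinov [9], extending the single-graph model of [8], give each view a low-rank coefficient matrix built from node-specific vectors $\beta_{m,k}$. An inverse-Wishart covariance links these vectors across views. Their main theorem states Hellinger consistency for fixed $M$. Its conditions include

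$$KR\log n=o(n),\qquad \sum_{m=1}^M\sum_{k=1}^K\|\beta^*_{m,k}\|\le C_\beta. \tag{1}$$

It gives no rate and does not distinguish joint from separate learning. Its proof works with a standard normal slab, so the inverse-Wishart layer plays no part in it.

Frequentist work on multilayer networks establishes gains from pooling when latent directions are shared exactly [1, 12, 13, 17]. Under eigenvalue or separation conditions, it reaches conclusions not sought here, such as recovery of latent positions and limit distributions. For instance, the vertex-level theory for the maximum likelihood estimator in [17] assumes a common subspace, well-conditioned views and $M^{12}\log^4K=o(K)$. Our upper bounds need neither incoherence nor a minimum signal strength.

The Gaussian–Wishart hierarchy is known to favor low rank [18]. Dalalyan [3] and Mai and Alquier [14] prove risk bounds for its matrix-$t$ marginal, using tempered posteriors in models that are linear in the unknown matrix. Rates for ordinary posteriors are available when the prior selects a rank or structure explicitly [5, 11]. Neither line of work covers the posterior in [9].

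**Outline of the proposed approach.** Integrating out the covariance leaves a matrix-$t$ law on the latent factors of all views, placed side by side. This law favors factors that nearly span a common space. Its draws are never exactly of low rank, however, and large factors can cancel in the edge coefficients. We therefore construct tests that do not depend on the size of the factors. We control that size through a prior mass bound and a tail bound with the same leading constant. The main lower bound for the posterior comes from the full conditional distribution of a single node.

**Novelty of the proposed approach.** **(1) Rates under weaker conditions.** Theorem 3.1 is a finite-sample bound for the prior of [9], including its inverse-Wishart layer. It allows growing $M$, indefinite coefficients and misspecified ranks, and it relaxes both conditions in (1).

**(2) The size of the gain from fusion.** For views sharing one direction, Theorem 3.3 gives the following worst-case squared errors, up to logarithms and truncation at one. Here $R$ is fixed, $RM\le K$, and $\nu$ denotes the degrees of freedom.

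| Procedure | Squared error |
|---|---|
| Each view analyzed separately | at least $KM/n$ |
| Prior of [9] with $\nu\le K\sqrt M$ | $KM/n$ |
| Prior of [9] with the best $\nu$ | $\min\{KM/n,\ (K\sqrt M/n)^{1/2}\}$ |
| Same prior with reduced scale and suitable $\nu$ | $K/n$, the minimax order |

**(3) Optimal adaptation to unknown sharing.** Theorems 3.4 and 3.5 determine the minimax rate, up to one logarithm, in terms of the singular values of the stacked factors. A single prior attains it. To our knowledge, (2) and (3) are the first results of their kind for Bayesian multiview graph models.

Section 2 describes the model and prior, and Section 3 states the results. Section 4 comments on computation, and Section 5 lists limitations. All proofs are in Appendix A.

## 2 Predictor-Dependent Joint Learning of Graph Views

### 2.1 Notations

We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix, and $\|\cdot\|_F$ for the Frobenius norm. Singular values are $\sigma_1\ge\sigma_2\ge\cdots$, extended by zeros. A *cell* is a triple $\mathbf k=(m,k_1,k_2)$ with $m\le M$ and $k_1<k_2\le K$, where $K\ge2$. There are $Q=MK(K-1)/2$ cells. Put

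$$N=K+RM,\qquad \ell=\log(nN).$$

### 2.2 Model

We use the setting of the main theorem of [9], with one key predictor and no auxiliary predictors. All statements are conditional on $x_1,\dots,x_n$. Given $\gamma\in\mathbb R^Q$, the responses $y_{i,\mathbf k}$ are independent with densities $f_m(\cdot\mid x_i\gamma_{\mathbf k})$, where

$$f_m(y\mid w)=\exp\{a_m(w)y-\psi_m(a_m(w))+c_m(y)\}.$$

Each $a_m$ is continuously differentiable with nonvanishing derivative. The cumulant function $\psi_m$ is therefore convex and smooth on the open interval $a_m(\mathbb R)$. The fitted coefficients are

$$\gamma_{\mathbf k}=\sum_{j=1}^R\lambda_m^{(j)}\beta_{m,k_1}^{(j)}\beta_{m,k_2}^{(j)},\qquad \lambda_m^{(j)}\in\{-1,0,1\}.$$

### 2.3 Joint Prior on Coefficients

Let $\beta_k\in\mathbb R^{RM}$ collect the latent variables of node $k$. The prior is

$$\beta_k\sim\xi_k\,\mathrm N(0,J)+(1-\xi_k)\,\mathrm{Dirac}_0,\quad \xi_k\sim \mathrm{Ber}(\eta),\quad \eta\sim\mathrm{Beta}(1,b_\eta),\quad J\sim \mathrm{IW}(\nu,\tau^2I). \tag{2}$$

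Independently, $\lambda_m^{(j)}$ takes each of the values $\pm1$ with probability $1/(2+j^\omega)$, where $\omega>1$. This is the marginal of the Dirichlet layer in [9]. We take $b_\eta\ge1$, $0<\tau\le1$, and $\delta=\nu-RM$ a nonnegative integer.

The prior of [9] is (2) with $\tau=1$. Any other $\tau$ amounts to using that same prior with the predictor $\tau^2x$.

Let $s$ and $p$ count the nonzero entries of $\xi$ and $\lambda$. Let $B=(B_1,\dots,B_M)$ be the $s\times p$ matrix of latent variables with active node and active column. The coefficient matrix $\Gamma_m$ of view $m$ is the off-diagonal part of $B_m\Lambda_mB_m^T$, padded with zeros, where $\Lambda_m$ is a diagonal sign matrix. Thus $\gamma=\gamma(\theta)$ depends only on the *configuration* $\theta=(\xi,\lambda,B)$, and $\gamma=0$ if $sp=0$. The rank of $B$ is the dimension of the latent space spanned by all views together.

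The active block of $J$ has the law $\mathrm{IW}(\delta+p,\tau^2I_p)$. Given $(\xi,\lambda)$, the matrix $B$ therefore has the density

$$\pi(B)\propto\det(I+\tau^{-2}B^TB)^{-(\delta+s+p)/2}. \tag{3}$$

We also study a *recalibrated prior*. It draws $(\xi,\lambda)$ as above and uses (3) with

$$\tau=(nN)^{-3},\qquad \delta=s+p+4.$$

The resulting joint law is then conditioned on $\|B\|_F\le2nN$. None of these choices involves the truth.

## 3 Posterior Convergence Properties

### 3.1 Notations

Let $f_\gamma$ be the joint density of all the data. Let $\gamma^*\in\mathbb R^Q$ be the true coefficient, with density $f^*$, law $P^*$ and expectation $E^*$. Our loss is the Rényi divergence

$$\mathcal D(\gamma)=-\frac2n\log\int\sqrt{f_\gamma f^*}.$$

The squared Hellinger distance $h^2$ of [9], averaged over $x_1,\dots,x_n$, satisfies $h^2\le\mathcal D$, because $1-u\le-\log u$.

Constants $c,C,C_1,\dots$ are positive. Unless stated otherwise, they depend only on $\omega$ and on $a_0,\kappa$ below. The posterior has *squared rate* $\epsilon^2$ if

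$$E^*\Pi\{\mathcal D(\gamma)>C\epsilon^2\mid y\}\le C/(nN).$$

Let $\Theta$ be the set of configurations with $\|B\|_F\le nN$. For a comparison point $\theta_0\in\Theta$, we write $s_0,p_0,B_0$ for its components and $A_0=\|\gamma(\theta_0)-\gamma^*\|^2$ for its approximation error.

### 3.2 Assumptions and Main Results

**(A) Bounded covariate:** $|x_i|\le a_0$ for all $i$.

**(B) Regular edge densities:** $\log\int f_m(y\mid w)^2/f_m(y\mid w')\,dy\le\kappa(w-w')^2$ for all $m,w,w'$.

**Remark.** Assumption (B) holds for normal edges with known variance $\sigma^2$, with $\kappa=\sigma^{-2}$. It holds for the logit link with $\kappa=1/4$, and for the probit link with $\kappa=1$ by data processing. Different views may use different links.

By the *Gaussian case* we mean normal edges with unit variance and $\sum_ix_i^2=n$. In that case $\mathcal D=\|\gamma-\gamma^*\|^2/4$ and, under (A), $h^2\ge c\min(1,\mathcal D)$.

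**Theorem 3.1.** *Assume (A) and (B), and use the prior (2). Take any $\gamma^*$, any $\theta_0\in\Theta$, and any $\Delta\ge\max\{e,\det(I+\tau^{-2}B_0^TB_0)\}$.*

*(i) The posterior has squared rate*

$$A_0+\frac{\bar sRM\ell+s_0\log b_\eta+(\nu+s_0)\log\Delta}{n}$$

*with $\bar s=K$. If $b_\eta\ge(nN)^{2RM}$, one may take $\bar s=s_0+1$.*

*(ii) The posterior has squared rate $\delta\log\Delta/n$ whenever*

$$\delta\ge nA_0+N(\ell+\log\Delta)+s_0\log b_\eta,\qquad \delta^2\ge\tau^4nN\ell\Big(\Delta+\frac{KRM}{\delta}\Big). \tag{4}$$

Part (ii) captures fusion. Its rate can tend to zero even when all nodes are active and $KRM$ far exceeds $n$. We first compare the theorem with that of [9].

**Corollary 3.2.** *Assume (A) and (B). Let $\tau=1$, $\gamma^*=\gamma(\theta^*)$ and $n\to\infty$. The posterior is consistent in $\mathcal D$, and hence in $h$, in each of the following cases.*

*(a) $M$ is fixed, (1) holds, and $\nu+\log b_\eta=o(n)$. Here (B) is not needed.*

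*(b) The second condition in (1) holds, $RM\ell=o(n)$, $\nu=RM$ and $b_\eta=(nN)^{2RM}$.*

*(c) $\sum_{m,k}\|\beta^*_{m,k}\|^2=O(1)$, $RM\le K$, $\log b_\eta=O(\ell)$, $\nu$ is suitably chosen, and*

$$K\log n+K\sqrt{RM\log n}=o(n).$$

Case (a) recovers the main theorem of [9] without its Assumptions (E) and (F). Some upper limit on $\nu$ and $b_\eta$ is implicit there, since the prior collapses to $\gamma=0$ as either tends to infinity.

The next result measures the gain from fusion. Consider views that share one direction and have bounded total signal:

$$\mathcal U=\{\gamma:\ \gamma_{(m,k_1,k_2)}=\mu_mu_{k_1}u_{k_2},\ \|\mu\|\le1,\ \|u\|\le1\}.$$

Put

$$\Psi=\min\Big\{1,\ \frac{KM}{n},\ \Big(\frac{K\sqrt M}{n}\Big)^{1/2}\Big\}.$$

**Theorem 3.3.** *Assume (A), (B) and $K\ge\max(4,RM)$, and use the prior (2). In (i) and (iii), let $b_\eta\le(nN)^3$. In (ii) and (iv), assume the Gaussian case.*

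*(i) For $\tau=1$ there is a $\nu$, depending only on $(n,K,M,R)$, such that*

$$\sup_{\gamma^*\in\mathcal U}E^*\Pi(h^2>CR\ell^2\Psi\mid y)\le C/(nN).$$

*(ii) For $\tau=1$ and every $\nu$ and $b_\eta$,*

$$\sup_{\gamma^*\in\mathcal U}E^*\Pi(h^2\ge c\Psi\mid y)\ge1/2.$$

*If $\nu\le K\sqrt M$, this holds with $\min(1,KM/n)$ in place of $\Psi$.*

*(iii) For $\tau=(nN)^{-1}$ and $\delta=\lceil13K\ell\rceil$, the posterior has squared rate $K\ell^2/n$ throughout $\mathcal U$.*

*(iv) Every estimator has $\sup_{\mathcal U}E^*\|\hat\gamma-\gamma^*\|^2\ge c\min(1,K/n)$. If each view is estimated from its own data alone, the bound is $c\min(1,KM/n)$.*

For fixed $R$ and up to logarithms, consistency on $\mathcal U$ thus needs $n\gg KM$ with separate learning. It needs $n\gg K\sqrt M$ with the best-tuned prior of [9], and $n\gg K$ after rescaling. We now allow the shared space to have any dimension and the sharing to be approximate.

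**Theorem 3.4.** *Assume (A) and (B), and use the recalibrated prior with $b_\eta\le(nN)^3$. For any $\gamma^*$ and $\theta_0\in\Theta$, the posterior has squared rate*

$$A_0+\frac{(\operatorname{rank}B_0+1)(s_0+p_0+1)\ell+M}{n}. \tag{5}$$

*In particular, if $\gamma^*=\gamma(\theta_0)$, $p_0\ge M$ and $\max_m\|B_{0,m}\|^2\le\rho$, it has squared rate*

$$\min_{d\ge1}\Big\{\frac{d(s_0+p_0)\ell}{n}+\rho\sum_{j>d}\sigma_j(B_0)^2\Big\}. \tag{6}$$

To state the matching lower bound, fix $1\le r\le R$, $2r\le s\le K$ and $\rho>0$. Put $p=rM$ and $q=\min(s-r,p)$. Let $(\alpha_j)$ be any nonincreasing sequence in $[0,\infty]$ with $\alpha_1=\dots=\alpha_r=\infty$. Let $\mathcal F$ consist of all $\gamma(\theta)$ with $s$ active nodes, $r$ active columns in each view, and

$$\max_m\|B_m\|^2\le\rho,\qquad \sigma_{r+j}(B)^2\le\alpha_j\quad(j\ge1).$$

Define

$$\Phi=\min\Big\{p\rho^2,\ \sum_{j=1}^q\min\Big(\frac{s+p}{n},\ \rho\alpha_j\Big)\Big\}.$$

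**Theorem 3.5.** *Under (A) and (B),*

$$\inf_{\hat\gamma}\sup_{\gamma^*\in\mathcal F}E^*\|\hat\gamma-\gamma^*\|^2\ge c\Phi.$$

*If $p\rho^2\ge(s+p)/n$ and $p\rho\le(nN)^2$, the posterior of Theorem 3.4 has squared rate $\ell\Phi$ throughout $\mathcal F$. In the Gaussian case it is therefore minimax, up to the factor $\ell$, over all these classes simultaneously.*

Apart from truncation at $p\rho^2$, unrelated views give $\Phi\asymp srM/n$. Views in a common space of dimension $d\in[2r,r+q]$ give $\Phi\asymp d(s+rM)/n$. Decaying sequences $(\alpha_j)$ interpolate between these cases.

## 4 Posterior Computation

Theorems 3.1 and 3.3 require no change to the Gibbs sampler of [9]. Only $\nu$, $b_\eta$ and the units of the predictor have to be set.

Under the recalibrated prior, the normal and inverse-Wishart updates remain valid given $(\xi,\lambda)$, provided that moves violating the norm bound are rejected. The updates of $\xi$ and $\lambda$ must account for the dependence of $\delta$ on $s+p$. We make no claim about mixing times.

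## 5 Conclusion and Future Work

The inverse-Wishart layer does transfer information between views, by an amount that depends strongly on its hyperparameters. With identity scale, the sample size needed on $\mathcal U$ falls by at most a factor of order $\sqrt M$. With a smaller scale it falls by the optimal factor $M$, up to logarithms.

Several questions remain open. The bounds match only up to logarithms. The sharp rate for $\tau=1$ is proved for one shared direction, and its lower bound concerns posterior mass rather than the posterior mean. We do not know whether the norm restriction in the recalibrated prior can be removed. As in the main theorem of [9], there is one predictor and the dispersions are known.

## Appendix A

Five lemmas precede the proofs of the theorems. Put $g(\gamma)=n\mathcal D(\gamma)/2$. Assumptions (A) and (B) give

$$\log\int f_\gamma^2/f_{\gamma'}\le\kappa a_0^2\,n\|\gamma-\gamma'\|^2. \tag{7}$$

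For fixed $(\xi,\lambda)$, write $\gamma(B)$ for $\gamma(\theta)$. The identity

$$B_m\Lambda_mB_m^T-B_m'\Lambda_mB_m'^T=(B_m-B_m')\Lambda_mB_m^T+B_m'\Lambda_m(B_m-B_m')^T$$

gives the two bounds

$$\|\gamma(B)-\gamma(B')\|\le\|B-B'\|\,(\|B\|_F+\|B'\|_F), \tag{8}$$

$$\|\gamma(B)-\gamma(B')\|\le\|B-B'\|_F\,\max_m(\|B_m\|+\|B_m'\|). \tag{9}$$

The first lemma uses neither (A) nor (B). The idea of using combinatorial dimension to avoid boundedness conditions in exponential families appears in [2]. We use Warren's bound [16] in the form given in [7]: any $L\ge v$ polynomials of degree at most $k$ in $v$ variables take at most $(8ekL/v)^v$ sign patterns in $\{-,0,+\}^L$.

**Lemma A.1.** *Let $T:\mathbb R^v\to\mathbb R^Q$ be a polynomial map of degree at most four, and let $t\ge\max(v,1)$. There is a test $\phi$ with*

$$E^*\phi\le e^{1+11v\ell-3t/4},$$

*and with $E_\gamma(1-\phi)\le e^{1-t}$ for all $\gamma\in T(\mathbb R^v)$ satisfying $g(\gamma)\ge t$.*

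*Proof.* Write $g(\gamma)=\sum_{\mathbf k}g_{\mathbf k}(\gamma_{\mathbf k})$. An observation with natural parameter $a$ and true value $a^*$ contributes

$$\tfrac12\psi_m(a)+\tfrac12\psi_m(a^*)-\psi_m\big(\tfrac{a+a^*}2\big).$$

By convexity of $\psi_m$ and monotonicity of $a_m$, each $g_{\mathbf k}$ is continuous, vanishes at $\gamma^*_{\mathbf k}$, and is nondecreasing away from that point.

On each side of $\gamma^*_{\mathbf k}$ and for each $1\le j\le\lceil Qt\rceil$, mark the nearest point where $g_{\mathbf k}=j/Q$, if there is one. Also mark $\gamma^*_{\mathbf k}$. This gives at most $5Qt$ marks per cell. Round every coordinate of $\gamma$ toward the truth, stopping at the first mark, and call the result $\bar\gamma$. Then

$$g_{\mathbf k}(\bar\gamma_{\mathbf k})\ge\min\{g_{\mathbf k}(\gamma_{\mathbf k}),t\}-1/Q.$$

Hence $g(\gamma)\ge t$ implies $g(\bar\gamma)\ge t-1$.

On $T(\mathbb R^v)$, the point $\bar\gamma$ is determined by the signs of at most $5Q^2t$ polynomials. For $v\ge1$, the number of its possible values is at most

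$$(160eQ^2t/v)^v\le(640Q^2)^ve^{t/4}\le e^{11v\ell+t/4},$$

since $Q\le N^3/2$ and $N\ge3$. The final bound is trivial for $v=0$.

Reject when $f_{\bar\gamma}>f^*$ for some such value with $g(\bar\gamma)\ge t-1$. Each comparison has $P^*$-probability at most $e^{-g(\bar\gamma)}$, which proves the first claim.

For the second claim, $E_\gamma(1-\phi)\le E_\gamma\sqrt{f^*/f_{\bar\gamma}}$, which is a product over observations. In each factor the natural parameter $\bar a$ lies between $a^*$ and $a$. The logarithm of the factor depends on $a$ only through

$$\psi_m\{a+(a^*-\bar a)/2\}-\psi_m(a).$$

By convexity this is at most its value at $a=\bar a$. The product is therefore at most $e^{-g(\bar\gamma)}\le e^{1-t}$. ∎

From now on, $\Pi$ denotes the prior before any conditioning and $\mathcal C$ the conditioning set. For the prior (2), $\mathcal C$ is the whole space. Put $Z=\int_{\mathcal C}(f_\gamma/f^*)\,d\Pi$. The next lemma follows the testing argument of [6].

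**Lemma A.2.** *Let $t\ge\ell$ satisfy $P^*(Z<e^{-t})\le e^{-\ell}$. Suppose that a set $\mathcal S\subset\mathcal C$ and a family of polynomial maps of degree at most four satisfy the following conditions for a constant $c_1$.*

*(i) $\Pi(\mathcal C\setminus\mathcal S)\le c_1e^{-t-\ell}$.*

*(ii) There are at most $e^{c_1t}$ maps, each in at most $c_1t/\ell$ variables.*

*(iii) For each $\theta\in\mathcal S$, some $\gamma'$ in the image of one of the maps has $n\|\gamma(\theta)-\gamma'\|^2\le c_1t$.*

*Then the posterior has squared rate $t/n$.*

*Proof.* Apply Lemma A.1 to each map at level $Lt$, for a large constant $L$. The maximum $\phi$ of the resulting tests has $E^*\phi\le\exp(1+12c_1t-3Lt/4)$.

Put $c_2=\kappa a_0^2c_1$. Let $\theta\in\mathcal S$ and suppose that $\gamma=\gamma(\theta)$ has $g(\gamma)\ge(2L+c_2)t$. Hölder's inequality gives

$$\int\sqrt{f^*f_{\gamma'}}\le\Big(\int\sqrt{f^*f_\gamma}\Big)^{1/2}\Big(\int f_{\gamma'}^2/f_\gamma\Big)^{1/4}.$$

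So $g(\gamma')\ge Lt$ by (7). By Cauchy–Schwarz and (7),

$$E_\gamma(1-\phi)\le\{e^{c_2t}E_{\gamma'}(1-\phi)\}^{1/2}\le e^{(1+c_2t-Lt)/2}.$$

For large $L$, both error probabilities are at most $e^{-2t}$. Fubini's theorem now gives

$$E^*\Pi\{g\ge(2L+c_2)t\mid y\}\le E^*\phi+P^*(Z<e^{-t})+e^t\{\Pi(\mathcal C\setminus\mathcal S)+e^{-2t}\}\le Ce^{-\ell}.\qquad ∎$$

**Lemma A.3.** *Let $B$ have the law (3), with $s,p\ge1$, and let $j\ge1$ be an integer.*

*(a) $\pi\{\|B\|_F\le\tau(nN)^{-3}\}\ge e^{-Csp\ell}$.*

*(b) If $\delta\ge2$ and $x>0$, then $\pi\{\sigma_j(B)^2>x\tau^2\}\le(sp/x)^{j\delta/2}$.*

*If $\delta\ge\max(s+p,4)$, the following also hold.*

*(c) $\pi\{\|B\|^2\le C\tau^2(s+p)/\delta\}\ge1/2$.*

*(d) $\pi\{\sigma_{2j-1}(B)^2>150\tau^2z/\delta\}\le2e^{-jz/50}$ for $s+p\le z\le\delta$.*

*(e) $\pi\{\|B\|_F^2>C\tau^2(x\log x+sp/\delta)\}\le3x^{-\delta/2}$ for $x\ge e$.*

*Proof.* Write $B=\tau GW^{-1/2}$ with $W=H^TH$. Here $G$ and $H$ are independent standard Gaussian matrices of sizes $s\times p$ and $(\delta+p)\times p$.

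(a) Each diagonal entry of $W^{-1}$ has the law $1/\chi^2_{\delta+1}$, and $P(\chi^2_{\delta+1}\le u)\le\sqrt u$. Hence $\operatorname{tr}W^{-1}\le4p^3$ with probability at least $1/2$. It then suffices that every entry of $G$ be at most $(nN)^{-7}$ in absolute value. This has probability at least $e^{-Csp\ell}$.

(b) By Cauchy–Binet, $\sigma_j(B/\tau)^{2j}$ is at most the sum of the squared $j\times j$ minors of $B/\tau$. There are at most $(sp)^j$ of them. Each squared minor has the law $\prod_{i=1}^j\chi_i^2/\chi^2_{\delta+i}$, with independent factors. Its moment of order $\delta/2$ equals one, because

$$E(\chi_i^2)^{\delta/2}=2^{\delta/2}\frac{\Gamma((\delta+i)/2)}{\Gamma(i/2)}=\frac1{E(\chi^2_{\delta+i})^{-\delta/2}}.$$

Minkowski's and Markov's inequalities give (b).

For the remaining parts we use two standard facts [4]. An $a\times b$ standard Gaussian matrix with $a\ge b$ has $\sqrt a-\sqrt b\le E\sigma_b\le E\sigma_1\le\sqrt a+\sqrt b$. An $L$-Lipschitz function of it deviates from its mean by $u$ in a given direction with probability at most $e^{-u^2/(2L^2)}$.

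We also use Proposition 10.4 of [10]: for $\delta\ge4$ and $u\ge1$,

$$P\Big\{\|W^{-1/2}\|\ge\frac{e\sqrt{\delta+p}}{\delta+1}\,u\Big\}\le u^{-(\delta+1)}.$$

Since $p\le\delta$, this gives

$$P(\|W^{-1}\|>15x/\delta)\le x^{-\delta/2}\qquad(x\ge1). \tag{10}$$

(c) Combine (10) at $x=e$ with Markov's inequality for $\|G\|$.

(d) The average of the $j$ smallest singular values of $H$ is $j^{-1/2}$-Lipschitz. Its mean is at least $\sqrt{\delta+p}-\sqrt p\ge0.4\sqrt\delta$. Therefore

$$P\{\sigma_j(W^{-1})>25/\delta\}\le e^{-j\delta/50}. \tag{11}$$

Averaging the $j$ largest singular values of $G$ gives, in the same way, $P\{\sigma_j(G)>(\sqrt2+1)\sqrt z\}\le e^{-jz/2}$. Both bounds are trivial when $j$ exceeds the rank. Now use $\sigma_{2j-1}(B)\le\tau\sigma_j(G)\sigma_j(W^{-1/2})$.

(e) Apply (10), and apply (11) with $j=\lceil25\log x\rceil$. Outside an event of probability at most $2x^{-\delta/2}$,

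$$\|W^{-1}\|\le15x/\delta,\qquad \operatorname{tr}W^{-1}\le(375x\log x+25p)/\delta.$$

Given $W$, Gaussian concentration shows that

$$\|GW^{-1/2}\|_F\le(s\operatorname{tr}W^{-1})^{1/2}+(\delta\|W^{-1}\|\log x)^{1/2}$$

with probability at least $1-x^{-\delta/2}$. Since $s\le\delta$, (e) follows. ∎

The next lemma is a setwise version, with a sharper constant, of Dalalyan's translation bound [3]. The constant is needed in Theorem 3.1(ii).

**Lemma A.4.** *Put $\mathcal L(B)=\log\det(I+\tau^{-2}B^TB)$. If $\mathcal E=-\mathcal E$, then*

$$\pi(B_0+\mathcal E)\ge e^{-(\delta+s+p)\mathcal L(B_0)/2}\,\pi(\mathcal E).$$

*Proof.* The function $\log\det$ is concave, and $\det(I+X+Y)\le\det(I+X)\det(I+Y)$ for positive semidefinite $X,Y$. Hence

$$\tfrac12\{\mathcal L(B_0+E)+\mathcal L(B_0-E)\}\le\log\det\{I+\tau^{-2}(B_0^TB_0+E^TE)\}\le\mathcal L(B_0)+\mathcal L(E).$$

The arithmetic–geometric mean inequality gives

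$$\tfrac12\{\pi(B_0+E)+\pi(B_0-E)\}\ge e^{-(\delta+s+p)\mathcal L(B_0)/2}\pi(E).$$

Integrate over $\mathcal E$. ∎

**Lemma A.5.** *Let $\mathcal E=-\mathcal E$. Suppose that $\mathcal B=\{(\xi_0,\lambda_0,B_0+E):E\in\mathcal E\}$ lies in $\mathcal C$, and that $n\|\gamma-\gamma^*\|^2\le V$ on $\mathcal B$. With $P^*$-probability at least $1-e^{-\ell}$,*

$$-\log Z\le\tfrac12(\delta+s_0+p_0)\mathcal L(B_0)-\log\pi(\mathcal E)+s_0\log b_\eta+C\{V+(s_0+p_0+1)\ell+M\}.$$

*The first two terms are zero if $s_0p_0=0$.*

*Proof.* The beta integral gives

$$\Pi(\xi_0)=\frac{b_\eta\,s_0!}{\prod_{i=0}^{s_0}(K+b_\eta-i)}\ge(K+1)^{-s_0-1}b_\eta^{-s_0}.$$

Also $\Pi(\lambda_0)\ge(3R^\omega)^{-p_0}\exp(-2M\sum_{j\ge1}j^{-\omega})$. Together with Lemma A.4, these inequalities bound $\Pi(\mathcal B)$ from below.

Jensen's inequality and (7) give

$$E^*\{\Pi(\mathcal B)/Z\}\le\sup_{\mathcal B}E^*(f^*/f_\gamma)\le e^{\kappa a_0^2V}.$$

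Markov's inequality completes the proof. ∎

### Proof of Theorem 3.1

*Part (i).* Take $\mathcal E=\{\|E\|_F\le\tau(nN)^{-3}\}$. By (8), we may use $V=2nA_0+2$. Let $t$ be $Cn$ times the claimed rate, with $C$ large. Lemmas A.3(a) and A.5 give $P^*(Z<e^{-t})\le e^{-\ell}$.

For $\bar s=K$, let $\mathcal S$ be the whole space. Each of the $3^{RM}$ values of $\lambda$ gives one quadratic map in at most $KRM$ variables. Lemma A.2 applies with $\gamma'=\gamma(\theta)$.

Now let $b_\eta\ge(nN)^{2RM}$. For $k\le K$, the beta-binomial tail is

$$\Pi(s\ge k)=\prod_{i=0}^{k-1}\frac{K-i}{K+b_\eta-i}\le e^{-kRM\ell}.$$

So $\mathcal S=\{s\le2t/(RM\ell)\}$ has $\Pi(\mathcal S^c)\le e^{-2t}$. This set involves at most $3^{RM}(K+1)^{2t/\ell}\le e^{4t}$ pairs $(\xi,\lambda)$. Each gives a quadratic map in at most $2t/\ell$ variables, and Lemma A.2 applies again.

*Part (ii).* By (4), $\delta\ge2N$, so Lemma A.3(c)–(e) apply to every $(\xi,\lambda)$ with $sp\ge1$. Let $\mathcal E$ be the set in Lemma A.3(c). For $E\in\mathcal E$,

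$$\|E\|^2\le C\tau^2N/\delta,\qquad \|E\|_F^2\le\min(s_0,p_0)\|E\|^2\le C\tau^2KRM/\delta.$$

Also $\|B_0\|_F^2\le\tau^2\Delta$. By (8) and (4), we may take

$$V=2nA_0+C\tau^4n(N/\delta)(\Delta+KRM/\delta)\le C\delta.$$

Lemma A.5 and (4) give $P^*(Z<e^{-t})\le e^{-\ell}$ for

$$t=\tfrac12\delta\log\Delta+C_1\delta,$$

with a constant $C_1\ge1$.

Set $x=e^{2C_1+2}\Delta$, so that $x^{-\delta/2}=e^{-t-\delta}$. Set $z=N\ell$ and $j=\lceil100t/z\rceil$. Since $t\ge\delta\ge z$, we have $j\le101t/z$. Define

$$\mathcal S=\{\sigma_{2j-1}(B)^2\le150\tau^2N\ell/\delta,\quad \|B\|_F^2\le C\tau^2(x\log x+KRM/\delta)\}.$$

Lemma A.3(d) and (e) give $\Pi(\mathcal S^c)\le2e^{-2t}+3e^{-t-\delta}\le5e^{-t-\ell}$.

On $\mathcal S$, let $B'$ be the singular value truncation of $B$ to rank at most $2j-2$. By (8) and (4),

$$n\|\gamma(B)-\gamma(B')\|^2\le C\tau^4\frac{nN\ell}{\delta}\Big(\Delta\log\Delta+\frac{KRM}\delta\Big)\le C\delta\log\Delta\le Ct.$$

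After padding with zero rows, $B'=XY^T$ with $X\in\mathbb R^{K\times2j}$ and $Y\in\mathbb R^{p\times2j}$. For each of the $3^{RM}\le e^{2t}$ values of $\lambda$, the map $(X,Y)\mapsto\gamma(XY^T)$ has degree at most four. It has at most $2jN\le202t/\ell$ variables. Lemma A.2 gives the squared rate $t/n\le C\delta\log\Delta/n$. ∎

### Proof of Corollary 3.2

For (a) and (b), let $\theta_0$ retain the $k$ rows of $B^*$ with the largest norms, or all rows if there are fewer. The discarded rows have total squared norm at most $C_\beta^2/k$. Thus $A_0\le4C_\beta^4/k$ by (8), and we may take $\log\Delta=1+C_\beta^2$.

For (a), let $k\to\infty$ with $k(1+\log b_\eta)=o(n)$, and apply Theorem 3.1(i). Its proof takes $\gamma'=\gamma(\theta)$, so (B) enters only through Lemma A.5. There the arguments $w,w'$ lie in a fixed compact set and differ by $o(1)$. For such pairs, with $a=a_m(w)$ and $a'=a_m(w')$, the left side of (B) equals

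$$\psi_m(2a-a')-2\psi_m(a)+\psi_m(a')=O\{(w-w')^2\}.$$

So the required inequality holds automatically.

For (b), take $k=\lceil(n/(RM\ell))^{1/2}\rceil$ and $\bar s=s_0+1$. The squared rate is $O\{(RM\ell/n)^{1/2}\}$.

For (c), take $\theta_0=\theta^*$ and $\Delta=O(1)$. Let $\delta$ be a large constant multiple of $\max\{(nK\ell)^{1/2},(nK^2RM\ell)^{1/3}\}$, rounded up. Then (4) holds and $\delta=o(n)$. ∎

### Proof of Theorem 3.3

*Parts (i) and (iii).* A member of $\mathcal U$ is represented exactly by $B_0=u(|\mu_1|^{1/2},\dots,|\mu_M|^{1/2})$ with suitable signs. This matrix has rank at most one and $\|B_0\|_F^2\le\sqrt M$. We may therefore take $\Delta=3\sqrt M/\tau^2$.

Let $\tau=1$, so that $\log\Delta\le2\ell$. If $\Psi=1$, use $h^2\le2$. For any $\nu\le K\sqrt M$, Theorem 3.1(i) gives the squared rate $KRM\ell/n$, which covers $\Psi=KM/n$.

In the remaining case $n\ge K\sqrt M$. Take

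$$\delta=\lceil10\ell(RnK\sqrt M)^{1/2}\rceil\ge10\ell K\sqrt M.$$

The right sides in (4) are at most $9K\ell$ and $8RnK\sqrt M\,\ell$. So (4) holds, and (i) follows.

For (iii), $\log\Delta\le4\ell$. The right sides in (4) are at most $13K\ell$ and $2N\ell$, so Theorem 3.1(ii) applies.

*Part (ii).* For $0<\rho\le M^{-1/2}$, let $\gamma^\rho\in\mathcal U$ have every cell equal to $\rho/K$. Since $h^2\ge c\min(1,\|\gamma-\gamma^*\|^2)$, it suffices to work with Euclidean error. We use repeatedly that, for a diagonal sign matrix $\Lambda$, the off-diagonal part of $X\Lambda X^T$ has spectral norm at most $2\|X\|^2$.

*Step 1: for small $\nu$, the posterior is diffuse.* Take $\gamma^*=\gamma^\rho$ with $\rho=M^{-1/2}$. For a small constant $c_0\le1/64$, put

$$\Psi_1=\min\Big\{1,\frac{KM}n,\frac{K\sqrt M}{\nu+K}\Big\},\qquad \epsilon^2=c_0\Psi_1,\qquad \mathcal G=\{\|\gamma-\gamma^*\|\le\epsilon\}.$$

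We show that $\Pi(\mathcal G\mid y)\le1/2$ for every data set.

In this step $J$ denotes the active block. Given $\theta$ and $y$, the matrix $J^{-1}$ is Wishart with $\delta+s+p\le\nu+K$ degrees of freedom and scale $(I+B^TB)^{-1}\preceq I$. Put $w=9(\nu+K)$. Gaussian concentration gives

$$\Pi(\|J^{-1}\|>w\mid y)\le e^{-(\nu+K)/2}\le e^{-2}.$$

Let $X_k$ be the squared error on cells incident to node $k$. Let $\mathcal G_k$ be the event that $\|J^{-1}\|\le w$ and that the squared error on all other cells is at most $\epsilon^2$. Since $\sum_kX_k=2\|\gamma-\gamma^*\|^2$, at least half the nodes have $X_k\le4\epsilon^2/K$ on $\mathcal G$. Hence

$$\Pi(\mathcal G\mid y)\le e^{-2}+\frac2K\sum_{k=1}^K\Pi(X_k\le4\epsilon^2/K,\ \mathcal G_k\mid y). \tag{12}$$

If $\xi_k=0$, then $X_k=(K-1)/K^2>4\epsilon^2/K$. So suppose that $\xi_k=1$ and $\mathcal G_k$ holds. Condition on $y,\xi,\lambda,J$ and the matrix $B_{-k}$ of the other rows, which together determine these events.

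At least $M/2$ views have squared error at most $2\epsilon^2/M$ away from node $k$. In such a view, the coefficient matrix with node $k$ deleted is within $2\epsilon\rho\le\rho/4$ of the true one in Frobenius norm. The true one has spectral norm $\rho(K-2)/K\ge\rho/2$. Thus $\|B_{m,-k}\|^2\ge\rho/8$. It follows that

$$U=\operatorname{blockdiag}(B_{1,-k}\Lambda_1,\dots,B_{M,-k}\Lambda_M)$$

has at least $M/2$ squared singular values no smaller than $\rho/8$.

Let $\beta$ be the row of $B$ belonging to node $k$. The cells joining $k$ to the other active nodes form the vector $U\beta$. The conditional law of $\beta$ is Gaussian with precision $J^{-1}+nU^TU$. The covariance $S$ of $U\beta$ therefore satisfies

$$\operatorname{tr}S\ge\sum_j\frac{\sigma_j(U)^2}{w+n\sigma_j(U)^2}\ge\frac M2\cdot\frac{\rho}{8w+n\rho}\ge\frac{\Psi_1}{288K}.$$

A Gaussian vector $X$ with covariance $S$ and any mean satisfies

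$$P(\|X\|^2\le v)\le e^{1/2}Ee^{-\|X\|^2/(2v)}\le e^{1/2}\det(I+S/v)^{-1/2}\le(ev/\operatorname{tr}S)^{1/2}.$$

Each probability in the sum in (12) is thus at most $(1152ec_0)^{1/2}$. For small $c_0$, we obtain $\Pi(\mathcal G\mid y)\le1/2$.

If $\nu\le K\sqrt M$, then $\Psi_1\ge\frac12\min(1,KM/n)$, which proves the last assertion of (ii). If $\nu\le C_2K\sqrt M/\Psi$ for a constant $C_2$, then $\Psi_1\ge\Psi/(C_2+1)$, which proves (ii) for such $\nu$.

*Step 2: for large $\nu$, the posterior shrinks too much.* Suppose that $\nu>C_2K\sqrt M/\Psi$, with $C_2$ large. The three terms defining $\Psi$ give

$$\nu\ge C_2\max\{K,\ n/M,\ n\Psi\}.$$

Take $\gamma^*=\gamma^\rho$ with $M\rho^2=\max(\Psi,1/M)$. Then $M\rho\ge1$ and $n\|\gamma^*\|^2\le\nu/C_2$.

Let $\mathcal G=\{\|\gamma-\gamma^*\|^2\le M\rho^2/32\}$. On $\mathcal G$,

$$\Big\|\sum_m(\Gamma_m-\Gamma_m^*)\Big\|_F\le\sqrt{2M}\,\|\gamma-\gamma^*\|\le\frac{M\rho}4,\qquad \Big\|\sum_m\Gamma_m^*\Big\|\ge\frac{3M\rho}4.$$

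The matrix $\sum_m\Gamma_m$ is the off-diagonal part of $B\Lambda B^T$, where $\Lambda=\operatorname{blockdiag}(\Lambda_m)$. Hence $\|B\|^2\ge M\rho/4\ge1/4$ on $\mathcal G$. Since $\delta\ge\nu/2$, Lemma A.3(d) with $j=1$ and $z=\delta/1000\ge N$ gives $\Pi(\mathcal G)\le2e^{-\nu/10^5}$.

Next, $\Pi(\xi=0)\ge1/(K+1)$ and $E^*(f^*/f_0)=e^{n\|\gamma^*\|^2}$. By Markov's inequality, $Z\ge e^{-\nu/C_2}/\{4(K+1)\}$ with probability at least $3/4$. Therefore

$$E^*\Pi(\mathcal G\mid y)\le\tfrac14+8(K+1)e^{\nu/C_2-\nu/10^5}\le\tfrac12$$

for a sufficiently large absolute constant $C_2$. This proves (ii).

*Part (iv).* Use the proof of Theorem 3.5 below with one view, $r=1$ and $s=K$. It constructs a distribution on $\{\|u\|\le1\}$ under which estimating $(\rho u_{k_1}u_{k_2})_{k_1<k_2}$ has average risk at least $c\min(\rho^2,K/n)$.

Taking $\rho=1$ and $\mu=(1,0,\dots,0)$ gives the first bound. For the second, take $\mu_m=\rho=M^{-1/2}$ in every view and add the $M$ average risks. ∎

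### Proof of Theorem 3.4

Here $\mathcal C=\{\|B\|_F\le2nN\}$. Take $\mathcal E=\{\|E\|\le N\tau\}$. Since $s_0p_0\le N^2/4$, Lemma A.3(b) gives $\pi(\mathcal E)\ge1/2$.

On $\mathcal E$ we have $\|E\|_F\le1$, so $\mathcal B\subset\mathcal C$. By (8), we may use $V=2nA_0+2$. Also $\mathcal L(B_0)\le9\ell\operatorname{rank}B_0$. Lemma A.5 gives $P^*(Z<e^{-t})\le e^{-\ell}$ when $t$ is $Cn$ times (5).

For each $(\xi,\lambda)$, set $j=\lceil2t/(\delta\ell)\rceil$, where $\delta=s+p+4$. Let

$$\mathcal S=\mathcal C\cap\{\sigma_j(B)\le nN^2\tau\}.$$

By Lemma A.3(b), the second condition fails with conditional probability at most $e^{-j\delta\ell}\le e^{-2t}$. Hence $\Pi(\mathcal C\setminus\mathcal S)\le e^{-2t}$.

On $\mathcal S$, let $B'$ be the truncation of $B$ to rank at most $j-1$. By (8),

$$n\|\gamma(B)-\gamma(B')\|^2\le n(nN^2\tau\cdot4nN)^2\le16.$$

If $j=1$, then $\gamma(B')=0$, and one constant map covers all such $(\xi,\lambda)$. If $j\ge2$, then $s+p<2t/\ell$. There are at most $(K+2RM+1)^{2t/\ell}\le e^{4t}$ such pairs. For each of them, factorizing $B'$ gives a map of degree at most four in $(j-1)(s+p)\le2t/\ell$ variables. Lemma A.2 proves (5).

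For (6), let $P_d$ project onto the leading $d$ left singular vectors of $B_0$. Then $\|P_dB_{0,m}\|^2\le\rho$, and (9) gives

$$\|\gamma(P_dB_0)-\gamma(B_0)\|^2\le4\rho\sum_{j>d}\sigma_j(B_0)^2.$$

Apply (5) with the comparison matrix $P_dB_0$. ∎

### Proof of Theorem 3.5

*Upper bound.* The configurations defining $\mathcal F$ lie in $\Theta$, and $\|\gamma^*\|^2\le p\rho^2$. Applying (5) to the empty configuration gives the squared rate $\ell p\rho^2$.

Let $j_0$ count the indices $j\le q$ with $\rho\alpha_j\ge(s+p)/n$. Then $j_0\ge r$. Apply (6) with $d=r+j_0\le2j_0$, and note that $\operatorname{rank}B\le r+q$. This gives the squared rate

$$\frac{j_0(s+p)\ell}n+\rho\sum_{j_0<j\le q}\alpha_j.$$

The smaller of the two rates is at most $\ell\Phi$.

*Lower bound.* We use Assouad's method [15]. Put $s'=s-r$ and $q'=\max(s',p)$, so that $s+p\le3q'$. For $j\le q$, start with

$$w_j=\min\{(s+p)/(n\rho),\ \alpha_j,\ M\rho\}.$$

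If these numbers sum to more than $p\rho$, scale them down by a common factor so that their sum is $p\rho$. Then $\rho\sum_jw_j=\Phi$. Indeed, if $M\rho\le(s+p)/(n\rho)$, the first $r$ terms already force both sides to equal $p\rho^2$. Otherwise the third entry of the minimum is inactive.

Let $\Sigma=\operatorname{diag}(\sqrt{w_1},\dots,\sqrt{w_q})$. Let $\Omega=(\Omega_1,\dots,\Omega_M)$ be a uniformly random $s'\times p$ sign matrix. For a large constant $C_3$ and a small constant $c_0\le1/(3C_3)$, define $F=F(\Omega)=(F_1,\dots,F_M)$ as follows. If $\|\Omega\|>C_3\sqrt{q'}$, put $F=0$. Otherwise there are two cases.

*Case 1: $s'\ge p$.* Let $O$ be the $M\times M$ orthogonal discrete cosine matrix, whose squared entries are at most $2/M$. Put

$$F=c_0\,\Omega\Sigma(O\otimes I_r)^T/\sqrt{q'}.$$

Let $O_m$ be the $m$th block of $r$ rows of $O\otimes I_r$. The matrix $O_m\Sigma^2O_m^T$ is diagonal. Since $(w_j)$ is nonincreasing, its entries are at most

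$$\frac2M\Big(w_1+\frac1r\sum_jw_j\Big)\le4\rho.$$

*Case 2: $s'<p$.* Put $F_m=c_0\Sigma\Omega_m/\sqrt{q'}$ if $\|\Sigma\Omega_m\|\le C_3\sqrt{p\rho}$, and $F_m=0$ otherwise.

In both cases $\|F_m\|^2\le\rho/2$ and $\sigma_j(F)^2\le w_j$ for $j\le q$. On a fixed set of $s$ nodes, take $\Lambda_m=I_r$ and

$$B_m=\begin{pmatrix}\sqrt{\rho/2}\,I_r\\F_m\end{pmatrix}.$$

Then $\|B_m\|^2\le\rho$ and $\sigma_{r+j}(B)\le\sigma_j(F)$, so $\gamma(B)\in\mathcal F$. The cells joining the first $r$ nodes to the other $s'$ nodes are the entries of $\sqrt{\rho/2}\,F$. Any estimator $\hat\gamma$ therefore defines an $\hat F$ with

$$\|\hat\gamma-\gamma(B)\|^2\ge\tfrac\rho2\|\hat F-F\|_F^2. \tag{13}$$

Before anything is set to zero, $F=\sum_i\Omega^{(i)}D_i$, where $\Omega^{(i)}$ runs over the entries of $\Omega$. The matrices $D_i$ are mutually orthogonal in the Frobenius inner product, and

$$\sum_i\|D_i\|_F^2=c_0^2\sum_jw_j,\qquad \|D_i\|_F^2\le\frac{c_0^2w_1}{q'}\le\frac{3c_0^2}{n\rho}.$$

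For a standard Gaussian matrix $G$, Proposition 10.1 of [10] states that $E\|SGT\|\le\|S\|\|T\|_F+\|S\|_F\|T\|$. By Jensen's inequality, the same holds for sign matrices up to the factor $\sqrt{\pi/2}$. Hence

$$E\|\Omega\|\le C\sqrt{q'},\qquad\text{and in Case 2,}\qquad E\|\Sigma\Omega_m\|\le C(\|\Sigma\|_F+\sqrt r\|\Sigma\|)\le C\sqrt{p\rho}.$$

Fix $i$. For large $C_3$, the block containing entry $i$ escapes both zeroing rules with probability at least $3/4$. Let $\Omega'$ be $\Omega$ with this entry flipped. With probability at least $1/2$ the block escapes for both $\Omega$ and $\Omega'$, and then $F(\Omega)-F(\Omega')=\pm2D_i$.

For such a pair, (7) and (9) bound the Kullback–Leibler divergence between the two laws of the data by

$$16\kappa a_0^2n\rho\|D_i\|_F^2\le48\kappa a_0^2c_0^2.$$

For small $c_0$, Pinsker's inequality bounds their total variation distance by $1/2$. If $D_i\ne0$, the two squared-error risks for estimating $\langle F,D_i\rangle/\|D_i\|_F$ therefore add to at least $\|D_i\|_F^2$.

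Average over $\Omega$, sum over $i$, and apply Bessel's inequality and (13). The average risk of $\hat\gamma$ is at least

$$\frac\rho8\sum_i\|D_i\|_F^2=\frac{c_0^2}8\,\Phi.\qquad ∎$$
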